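# Certifying Time-Dependent Personalized PageRank Using a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The local algorithm of Avron & Horesh (2015) for time-dependent personalized PageRank rests on one guarantee. On an undirected graph without isolated vertices, an approximation with the correct initial value and a small degree-weighted residual has a small degree-weighted error. We prove this guarantee, with its original and optimal constant, by examining a single vertex at a single time. No matrix exponential or solution formula is needed. We also give elementary proofs, with the original constants, of the two estimates that support the polynomial implementation: one for testing the residual on a Chebyshev grid, and one for the residual left by the first update.

## 1. Introduction

A community around a seed node can be found by letting mass diffuse from the seed, ranking the nodes by mass per unit degree, and cutting the ranking at a favorable place. This has been done with personalized PageRank (Andersen et al., 2006) and with the heat kernel (Chung, 2007; Kloster & Gleich, 2014). On a large graph the diffusion is only approximated, so an algorithm needs a way to tell that its approximation is accurate.

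Let $\mathbf A$ be the adjacency matrix of an undirected graph on $\{1,\dots,n\}$ with degrees $d_i=\sum_j A_{ij}>0$. Put $\mathbf D\equiv\operatorname{diag}(d_1,\dots,d_n)$ and $\mathbf P\equiv\mathbf A\mathbf D^{-1}$. Given $\alpha\in[0,1]$, $\gamma>0$ and $\mathbf s\in\mathbb R^n$, *time-dependent personalized PageRank* is the solution of

$$
\mathbf x'(t)=(1-\alpha)\mathbf s-(\mathbf I_n-\alpha\mathbf P)\mathbf x(t),\qquad \mathbf x(0)=\mathbf s,\qquad t\in[0,\gamma]. \tag{1}
$$

This instance of the dynamical system of Gleich & Rossi (2014) gives the heat kernel when $\alpha=1$. When $\alpha<1$ it gives personalized PageRank in the long-time limit. For a tolerance $\epsilon>0$, Avron & Horesh (2015) seek a function $\mathbf y(\cdot)$ with

$$
\|\mathbf D^{-1}(\mathbf x(t)-\mathbf y(t))\|_\infty<\epsilon\qquad\text{for all }t\in[0,\gamma]. \tag{2}
$$

Their main theorem, stated as their Proposition 1, deduces (2) from a condition on the residual of $\mathbf y(\cdot)$ that can be checked vertex by vertex. The established way to obtain such bounds is to write the error as an integral of the residual against a matrix exponential, and then to estimate that integral (Botchev et al., 2013).

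This paper proves the theorem from two facts: an average does not exceed a maximum, and a function with a negative derivative at some time was larger a moment earlier. Avron & Horesh state two further results, their Proposition 2 and Lemma 3, which they use to implement the test with polynomials. We prove these too, so that none of their three results is assumed. We keep their numbering. All proofs are in the supplementary material that follows the references.

## 2. Preliminaries

### 2.1. Notation

Bold letters stand for vectors and matrices, and $\mathbf 1_m$ is the vector of $m$ ones. For a scalar function, $\|f(\cdot)\|_\infty$ is the supremum of $|f|$ on $[0,\gamma]$. Derivatives at endpoints are one-sided, and $\log$ is the natural logarithm. The *residual* of a differentiable $\mathbf y(\cdot)$ is

$$
\mathbf r(t)\equiv(1-\alpha)\mathbf s-(\mathbf I_n-\alpha\mathbf P)\mathbf y(t)-\mathbf y'(t).
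$$

To treat all $\alpha$ together, define

$$
g(t)\equiv\frac{1-e^{(\alpha-1)t}}{1-\alpha}\quad(\alpha<1),\qquad g(t)\equiv t\quad(\alpha=1).
$$

In both cases $g$ is strictly increasing, $g(0)=0$, and $g'=1-(1-\alpha)g$.

### 2.2. Polynomials on a Chebyshev Grid

For $N\ge1$, let $\mathbb P_N$ be the real polynomials of degree at most $N$. They are stored through their samples

$$
\mathbb S_N[p]\equiv[\,p(t_0)\ \cdots\ p(t_N)\,]^{\mathrm T},\qquad t_j\equiv\tfrac\gamma2\bigl(1+\cos(j\pi/N)\bigr).
$$

The differentiation matrix $\mathbf\Xi$ is defined by $\mathbf\Xi\,\mathbb S_N[p]=\mathbb S_N[p']$ for $p\in\mathbb P_N$. We use only this property, and no formula for its entries. Let $\mathbf\Xi_1$ be $\mathbf\Xi+\mathbf I_{N+1}$ with the last column deleted, and let $\mathbf\Xi_1^+$ be its pseudoinverse. Since $t_N=0$,

$$
\operatorname{range}(\mathbf\Xi_1)=\{\mathbb S_N[w+w']:\ w\in\mathbb P_N,\ w(0)=0\}. \tag{3}
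$$

## 3. Analysis

We begin with the main theorem. The graph and the parameters are as in Section 1.

**Proposition 1.** *Let $\mathbf y(\cdot)$ be differentiable on $[0,\gamma]$ with $\mathbf y(0)=\mathbf s$. If*

$$
\|r_i(\cdot)\|_\infty<\frac{d_i\,\epsilon}{g(\gamma)}\qquad(i=1,\dots,n), \tag{4}
$$

*then (2) holds.*

The threshold in (4) is $(1-\alpha)d_i\epsilon/(1-e^{(\alpha-1)\gamma})$ for $\alpha<1$ and $d_i\epsilon/\gamma$ for $\alpha=1$, as in the original statement.

**Proof Outline.** Compare the degree-weighted error with the barrier $\epsilon g(t)/g(\gamma)$. Whenever the worst vertex is on or above the barrier, its error grows more slowly than the barrier does. The excess over the barrier can therefore be maximal only at time zero.

*Remark.* The threshold cannot be raised on any graph. The function $\mathbf y(t)=\mathbf x(t)-\epsilon\,g(t)\mathbf D\mathbf 1_n/g(\gamma)$ gives equality in (4), and its weighted error at time $\gamma$ is exactly $\epsilon$.

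### 3.1. Testing the Residual on the Grid

The implementation sees only samples of the residual. The next classical bound controls what happens between them.

**Proposition 2.** *For $N\ge1$ and $p\in\mathbb P_N$,*

$$
\|p(\cdot)\|_\infty\le\Bigl(1+\frac2\pi\log N\Bigr)\|\mathbb S_N[p]\|_\infty .
$$

If the coordinates of $\mathbf y(\cdot)$ lie in $\mathbb P_N$, so do those of $\mathbf r(\cdot)$. For such a $\mathbf y(\cdot)$ with $\mathbf y(0)=\mathbf s$, the two propositions show that (2) follows from the stopping test of Avron & Horesh,

$$
\|\mathbb S_N[r_i]\|_\infty<\frac{d_i\,\epsilon}{g(\gamma)\,(1+\frac2\pi\log N)}\qquad(i=1,\dots,n).
$$

### 3.2. Choosing the Degree

An update at a vertex multiplies its sampled residual by $\mathbf I_{N+1}-\mathbf\Xi_1\mathbf\Xi_1^+$. The initial residuals are constant in time, so the outcome of the first update is governed by

$$
E_N\equiv\|(\mathbf I_{N+1}-\mathbf\Xi_1\mathbf\Xi_1^+)\mathbf 1_{N+1}\|_\infty .
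$$

Avron & Horesh bound $E_N$ in terms of the modified Bessel function $I_\nu(\gamma)=\sum_{k\ge0}(\gamma/2)^{2k+\nu}/(k!\,(k+\nu)!)$. A stronger bound comes from one explicit correction whose residual is a multiple of a Chebyshev polynomial.

**Lemma 3.** *For $\gamma>0$ and $N\ge1$,*

$$
E_N\le2\sqrt{N+1}\,\frac{(\gamma/4)^N}{N!}. \tag{5}
$$

*If $\gamma\ge1$ and $N\ge10$, the right-hand side is at most the original bound*

$$
B_N\equiv20\,e^{-\gamma/2}I_{N+1}(\gamma)\,(4/5)^{N+1}.
$$

Since $N!\ge\sqrt{2\pi N}(N/e)^N$, inequality (5) gives $E_N\le(e\gamma/(4N))^N$ for $N\ge2$. Thus, for $\delta>0$, we have $E_N\le\delta$ once $N\ge\max\{2,\ e\gamma/2,\ \log_2(1/\delta)\}$.

## 4. Comparison with Earlier Arguments

The proofs of Avron & Horesh appear in a supplement that was not available to us. We therefore compare with the literature they build on and with the standard arguments.

**The main theorem.** The closest earlier result is the residual bound of Botchev et al. (2013); see Lemma 4.1 of the preprint version. Even in streamlined form, that approach to Proposition 1 takes four steps. It solves the error equation by variation of constants, moves $\mathbf D^{-1}$ through the matrix exponential, bounds the norm of that exponential, and integrates. Our proof replaces all four with one scalar inequality, (7) below.

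The method is the classical comparison argument for differential inequalities (Walter, 1970), and the estimate can also be read as a logarithmic norm bound (Söderlind, 2006). We invoke no theorem from either theory. Kloster & Gleich (2014) already exploit the fact that dividing by degrees turns $\mathbf P$ into an averaging operator.

**The grid bound.** Proposition 2 is usually obtained by combining the evaluation of Lebesgue constants by Ehlich & Zeller (1966) with an analysis of the resulting trigonometric sums (Rivlin, 1974; see also Cheney & Rivlin, 1976). We start from the same interpolation kernel and reach the same kind of sum. A geometric series spares us from locating the maximum of the Lebesgue function, and the first term of an alternating series yields the constant. We quote only the textbook partial fraction expansion of the secant, which Aharonov & Elias (2013), among others, have used to derive similar rational bounds.

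**The degree bound.** Prescribing a Chebyshev polynomial as the residual is the tau method of Lanczos (1938). With it, (5) needs neither an expansion of the exponential nor a tail estimate. Bessel functions enter only through their defining series, and only to confirm that (5) implies the original bound.

## 5. Conclusions

The accuracy certificate for time-dependent personalized PageRank follows, with the optimal constant, from the sign of one derivative. The two supporting estimates also have short direct proofs. Like the original statements, ours assume exact arithmetic, and they do not bound the number of iterations. In particular, Lemma 3 concerns the first update only.

## References

Aharonov, D. and Elias, U. More Jordan type inequalities. arXiv:1309.5521, 2013.

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. In *FOCS*, pp. 475–486, 2006.

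Avron, H. and Horesh, L. Community detection using time-dependent personalized PageRank. In *ICML*, PMLR 37, pp. 1795–1803, 2015.

Botchev, M. A., Grimm, V., and Hochbruck, M. Residual, restarting and Richardson iteration for the matrix exponential. *SIAM J. Sci. Comput.*, 35(3):A1376–A1397, 2013. Preprint version by Botchev, arXiv:1112.5670.

Cheney, E. W. and Rivlin, T. J. A note on some Lebesgue constants. *Rocky Mountain J. Math.*, 6(3):435–439, 1976.

Chung, F. The heat kernel as the pagerank of a graph. *PNAS*, 104(50):19735–19740, 2007.

Ehlich, H. and Zeller, K. Auswertung der Normen von Interpolationsoperatoren. *Math. Ann.*, 164:105–112, 1966.

Gleich, D. F. and Rossi, R. A. A dynamical system for PageRank with time-dependent teleportation. *Internet Math.*, 10(1–2):188–217, 2014.

Kloster, K. and Gleich, D. F. Heat kernel based community detection. In *KDD*, pp. 1386–1395, 2014.

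Lanczos, C. Trigonometric interpolation of empirical and analytical functions. *J. Math. and Phys.*, 17:123–199, 1938.

Rivlin, T. J. *The Chebyshev Polynomials*. Wiley, 1974.

Söderlind, G. The logarithmic norm. History and modern theory. *BIT*, 46:631–652, 2006.

Walter, W. *Differential and Integral Inequalities*. Springer, 1970.

## Supplementary Material

### A. Proof of Proposition 1

Put $\mathbf u\equiv\mathbf D^{-1}(\mathbf x-\mathbf y)$ and $\rho\equiv\epsilon/g(\gamma)$. By (1) and the definition of the residual,

$$
u_i'=-u_i+\alpha\sum_j\frac{A_{ij}}{d_i}\,u_j+\frac{r_i}{d_i},\qquad u_i(0)=0. \tag{6}
$$

Let $(i,t)$ be any maximizer of $|u_i(t)|-\rho g(t)$ on the compact set $\{1,\dots,n\}\times[0,\gamma]$. The maximum is nonnegative, since the value at time $0$ is $0$. Negating $\mathbf u$ and $\mathbf r$ in (6) if necessary, assume $u_i(t)\ge0$. Then $u_i(t)\ge\rho g(t)$, and $u_j(t)\le u_i(t)$ for all $j$. The sum in (6) is an average of the $u_j$, and $|r_i(t)|/d_i<\rho$ by (4). Hence

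$$
u_i'(t)<\rho-(1-\alpha)u_i(t)\le\rho-(1-\alpha)\rho g(t)=\rho g'(t). \tag{7}
$$

If $t>0$, then $u_i-\rho g$ is strictly larger just before $t$, contradicting maximality. So the maximum is $0$ and is attained only at time $0$. Therefore $\|\mathbf u(t)\|_\infty<\rho g(t)\le\epsilon$ for all $t\in(0,\gamma]$, while $\mathbf u(0)=\mathbf 0$. ∎

### B. Proof of Proposition 2

By scaling, assume $\|\mathbb S_N[p]\|_\infty\le1$. Then $f(\theta)\equiv p(\gamma(1+\cos\theta)/2)$ is a cosine polynomial of degree at most $N$, with $|f|\le1$ at all multiples of $\pi/N$. The trigonometric interpolation formula reads

$$
f(\theta)=\sum_{j=0}^{2N-1}f(j\pi/N)\,K(\theta-j\pi/N),
$$

where

$$
2N\,K(v)\equiv1+2\sum_{m=1}^{N-1}\cos mv+\cos Nv=\sin(Nv)\cot(v/2).
$$

It holds for each of $1,\cos\theta,\dots,\cos N\theta$ by summation over the $2N$th roots of unity, and so it holds for $f$.

Suppose $\theta$ is not a multiple of $\pi/N$. Modulo $2\pi$, the arguments of $K$ are $v_k$ and $v_k+\pi$ for $0\le k<N$, where $v_k=(k+a)\pi/N$ for some $a\in(0,1)$. We have $\cot(v/2)+\tan(v/2)=2/\sin v$, and $\sin Nv_k$ has sign $(-1)^k$. Pairing the terms therefore gives

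$$
|f(\theta)|\le\frac1N\sum_{k=0}^{N-1}(-1)^k\frac{\sin Nv_k}{\sin v_k}
=\frac1N\sum_{m\in J}\ \sum_{k=0}^{N-1}(-1)^ke^{\mathrm imv_k},
$$

with $J\equiv\{1-N,\,3-N,\dots,\,N-1\}$. The inner sum is geometric with ratio $-e^{\mathrm im\pi/N}$, so its modulus is at most $2/|1+e^{\mathrm im\pi/N}|$. Thus

$$
|f(\theta)|\le\frac1N\sum_{m\in J}\sec\frac{m\pi}{2N}. \tag{8}
$$

For $|z|<1$, the partial fraction expansion of the secant is

$$
\sec\frac{\pi z}2=\frac4\pi\sum_{k\ge0}\frac{(-1)^k(2k+1)}{(2k+1)^2-z^2}.
$$

Subtracting its value at $z=0$ leaves an alternating series whose terms decrease in modulus. The series is at most its first term:

$$
\sec\frac{\pi z}2-1=\frac4\pi\sum_{k\ge0}\frac{(-1)^kz^2}{(2k+1)\bigl((2k+1)^2-z^2\bigr)}
\le\frac4\pi\,\frac{z^2}{1-z^2}=\frac2\pi\Bigl(\frac1{1-z}+\frac1{1+z}-2\Bigr).
$$

Use this in (8) with $z=m/N$. As $m$ runs over $J$, both $N-m$ and $N+m$ run over $1,3,\dots,2N-1$. Hence

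$$
|f(\theta)|\le1+\frac2\pi\sum_{k=1}^{N-1}\frac1{k+1/2}\le1+\frac2\pi\int_1^N\frac{d\tau}{\tau}=1+\frac2\pi\log N,
$$

where the second inequality uses the convexity of $1/\tau$ on each $[k,k+1]$. ∎

### C. Proof of Lemma 3

**The bound (5).** Let $T(t)\equiv T_N(1-2t/\gamma)$, where $T_N(\cos\theta)=\cos N\theta$. Then $|T|\le1$ on $[0,\gamma]$, and

$$
T(t)=\tfrac12(4/\gamma)^N\prod_{j=1}^N(z_j-t)\qquad\text{with all }z_j\in(0,\gamma).
$$

Put $q\equiv T-T'+T''-\dots+(-1)^NT^{(N)}$, so that $q+q'=T$. By the product formula, every term $(-1)^kT^{(k)}(0)$ is positive. Keeping only the last one gives $q(0)\ge\frac12(4/\gamma)^NN!$.

The polynomial $w\equiv1-q/q(0)$ lies in $\mathbb P_N$ and satisfies $w(0)=0$ and $1-w-w'=T/q(0)$. Since $\mathbf\Xi_1\mathbf\Xi_1^+$ is the orthogonal projection onto the space (3), and the infinity norm is at most the Euclidean norm,

$$
E_N\le\|\mathbf 1_{N+1}-\mathbb S_N[w+w']\|_2=\frac{\|\mathbb S_N[T]\|_2}{q(0)}\le2\sqrt{N+1}\,\frac{(\gamma/4)^N}{N!}.
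$$

**Comparison with $B_N$.** We compare the series of $I_\nu(\gamma)$ with that of $\sinh(\gamma/2)$, term by term:

$$
I_\nu(\gamma)=\frac{(\gamma/2)^{\nu-1}}{\nu!}\sum_{k\ge0}a_{\nu,k}\frac{(\gamma/2)^{2k+1}}{(2k+1)!},\qquad
a_{\nu,k}\equiv\prod_{j=1}^k\frac{4j+2}{\nu+j}.
$$

The $j$th factor is at least $1$ when $3j\ge\nu-2$. So $\mu_\nu\equiv\min_ka_{\nu,k}$ is attained at some $k\le\nu/3$, and $\mu_5=1$. For $\nu>5$ and such a $k$,

$$
\mu_\nu=\frac{\nu}{\nu+k}\,a_{\nu-1,k}\ge\frac34\,\mu_{\nu-1}.
$$

Hence $\mu_{N+1}\ge(3/4)^{N-4}$, and

$$
I_{N+1}(\gamma)\ge(3/4)^{N-4}\,\frac{(\gamma/2)^N}{(N+1)!}\,\sinh(\gamma/2).
$$

For $\gamma\ge1$ we have $1-e^{-\gamma}>5/8$. Together with $(4/3)^4>3$, this gives

$$
B_N\ge8\,(4/3)^4(1-e^{-\gamma})\frac{(3\gamma/10)^N}{(N+1)!}\ge\frac{15\,(6/5)^N}{N+1}\cdot\frac{(\gamma/4)^N}{N!}.
$$

It remains to check that $15(6/5)^N\ge2(N+1)^{3/2}$ for $N\ge10$. At $N=10$ the left side exceeds $90$ and the right side is below $74$. Each increment of $N$ multiplies the left side by $6/5$ and the right side by at most $(12/11)^{3/2}<6/5$. ∎
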